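# Sharp growth thresholds for bounded level sets of Luo–Tseng merit functions under the uniform Jordan P-property

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (Math Meth Oper Res 64:495–519, 2006) proved that two classes of merit functions have bounded level sets for monotone, strictly feasible second-order cone complementarity problems. He suggested that a condition like the uniform Jordan $P$-property should suffice. We show that this property does not suffice for the first class, that of Luo and Tseng, and we find the exact growth exponent below which it does. Consider the problem $\zeta\in\mathcal K$, $F(\zeta)\in\mathcal K$, $\langle\zeta,F(\zeta)\rangle=0$, where $\mathcal K$ is a symmetric cone of rank $r\ge2$ and $F$ is continuous with the uniform Jordan $P$-property. For each of the two penalty terms studied by Chen there is an exponent $\gamma$ such that $\|F(\zeta)\|=o(\|\zeta\|^\gamma)$ guarantees bounded level sets, whereas $\|F(\zeta)\|=O(\|\zeta\|^\gamma)$ does not. If $\mathcal K$ is polyhedral or $r=2$, then $\gamma=2$. On every other such cone, $\gamma$ is the golden ratio for the squared-distance penalty. For the Fischer–Burmeister penalty on these cones it is $(3+\sqrt{17})/4$ if $r=3$, and $(2+\sqrt{10})/3$ if $r\ge4$. We also show that, on a second-order cone of dimension at least three, the weaker uniform $P$-property guarantees bounded level sets for no merit function.

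**Keywords** Jordan $P$-property · Level set · Merit function · Peirce decomposition · Second-order cone · Symmetric cone

**AMS subject classifications** 17C20 · 47H05 · 90C33

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of rank $r\ge2$, with unit $e$ and cone of squares $\mathcal K$. Given a continuous mapping $F:\mathbb V\to\mathbb V$, the *symmetric cone complementarity problem* (SCCP) asks for $\zeta\in\mathbb V$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$

It includes the nonlinear complementarity problem (NCP) and the semidefinite complementarity problem (SDCP). It also includes the second-order cone complementarity problem (SOCCP), in which $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}$ is a product of second-order cones. Such a product has rank $\sum_j\min\{n_j,2\}$, and it is polyhedral exactly when all $n_j\le2$.

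A *merit function* is a nonnegative function whose zeros are the solutions of (1). We are concerned with the class

$$f_{\rm LT}(\zeta):=\psi_0(\langle\zeta,F(\zeta)\rangle)+\psi(\zeta,F(\zeta)),\tag{2}$$

which is due to Luo and Tseng (1997) for the NCP, Tseng (1998) for the SDCP, and Chen (2006) for the SOCCP. Here $\psi_0:\mathbb R\to\mathbb R_+$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. We always assume that $\psi_0(t)\to\infty$ as $t\to\infty$, since otherwise level sets can be unbounded even for $F(\zeta)=\zeta$. The penalty $\psi:\mathbb V\times\mathbb V\to\mathbb R_+$ satisfies

$$\psi(x,y)=0,\ \ \langle x,y\rangle\le0\iff x,y\in\mathcal K,\ \ \langle x,y\rangle=0.\tag{3}$$

The two penalties analyzed by Chen (2006) are

$$\psi_1(x,y):=\tfrac12\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\qquad\psi_2(x,y):=\tfrac12\|\phi_{\rm FB}(x,y)_+\|^2,$$

where $(\cdot)_+$ is the projection onto $\mathcal K$ and $\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y$. We treat $\psi_1$ as a member of the family $\Psi_{\rm c}$ of all convex $\psi$ that satisfy (3) and $\psi\ge\alpha\psi_1$ for some $\alpha>0$. The same paper studies a second class,

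$$\widehat{f_{\rm LT}}(\zeta):=\tfrac12\|(\zeta\circ F(\zeta))_+\|^2+\psi(\zeta,F(\zeta)).$$

Both classes have bounded level sets when the SOCCP is monotone and strictly feasible (Chen 2006, Propositions 4.3 and 4.4). In his final remarks, Chen recalls from Tao and Gowda (2005) the implications

$$\text{strong monotonicity}\Longrightarrow\text{uniform Jordan }P\text{-property}\Longrightarrow\text{uniform }P\text{-property}.$$

He notes that the middle property gives bounded level sets for some merit functions of Liu et al. (2006), and he expects similar conditions to work for his two classes. The functions of Liu et al. extend those of Kanzow et al. (1997) for the NCP. Later, Chen (2007) obtained bounded level sets under the $R_{01}$ and $R_{02}$ conditions, which postulate growth of $\langle\zeta,F(\zeta)\rangle$ or of $\zeta\circ F(\zeta)$ along asymptotically feasible sequences. Pan and Chen (2009) studied the coerciveness of the implicit Lagrangian and related functions under $P$-type properties. We know of no earlier determination of a critical growth rate for (2).

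We show that, for $f_{\rm LT}$, the answer is governed by the exponent $\gamma$ in the following table. The last column lists $\beta:=2+1/\gamma-\gamma$, which is used in the proofs.

| Case | Cone | Penalty | $\gamma$ | $\beta$ |
|---|---|---|---|---|
| A | polyhedral, or $r=2$ | $\psi\in\Psi_{\rm c}$ or $\psi=\psi_2$ | $2$ | not needed |
| B | nonpolyhedral, $r\ge3$ | $\psi\in\Psi_{\rm c}$ | $(1+\sqrt5)/2\approx1.618$ | $1$ |
| C | nonpolyhedral, $r=3$ | $\psi=\psi_2$ | $(3+\sqrt{17})/4\approx1.781$ | $\gamma-1$ |
| D | nonpolyhedral, $r\ge4$ | $\psi=\psi_2$ | $(2+\sqrt{10})/3\approx1.721$ | $\gamma/2$ |

Under the uniform Jordan $P$-property, all level sets are bounded if $\|F(\zeta)\|=o(\|\zeta\|^\gamma)$ (Proposition 3.1). With $O$ in place of $o$ this is false, even for smooth, strictly feasible problems with a unique solution. If any larger exponent is allowed, $f_{\rm LT}$ can tend to zero along a sequence that tends to infinity (Proposition 4.1).

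The class $\widehat{f_{\rm LT}}$ needs no growth assumption. However, neither it nor any other merit function permits passing to the uniform $P$-property on $\mathcal K^n$, $n\ge3$ (Proposition 5.1).

As for notation, $x\succeq y$ means $x-y\in\mathcal K$. The largest spectral value of $x$ is $\lambda_{\max}(x)$, and $L_x$ is the self-adjoint operator $y\mapsto x\circ y$. For positive quantities, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Estimates of vectors refer to their norms, and growth conditions on mappings refer to arguments tending to infinity.

## 2 Preliminaries

Every $y\in\mathbb V$ has a spectral decomposition $y=\sum_{i=1}^rb_ic_i$, where $c_1,\dots,c_r$ is a Jordan frame. For $i<j$, put $\mathbb V_{ij}:=\{v\mid c_i\circ v=c_j\circ v=v/2\}$. The following facts are standard; see Faraut and Korányi (1994, Chap. IV) for (a) and (b), and Gowda et al. (2004) for (c) and (d).

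**Property 2.1**

(a) *The space $\mathbb V$ is the orthogonal direct sum of the lines $\mathbb Rc_i$ and the spaces $\mathbb V_{ij}$. Thus each $s$ has a Peirce decomposition $s=\sum_is_ic_i+\sum_{i<j}s_{ij}$. For $y=\sum_ib_ic_i$,*

$$s\circ y=\sum_is_ib_ic_i+\sum_{i<j}\frac{b_i+b_j}2\,s_{ij}.\tag{4}$$

(b) *Each nonzero element of $\mathbb V_{ij}$ is a multiple of some $w$ with $w^2=c_i+c_j$. The map*

$$\begin{bmatrix}a&p\\p&b\end{bmatrix}\mapsto ac_i+bc_j+pw$$

*is an isomorphism from the Jordan algebra of real symmetric $2\times2$ matrices onto a subalgebra. A matrix is positive semidefinite exactly when its image lies in $\mathcal K$.*

(c) *The square root preserves $\succeq$ on $\mathcal K$. In particular, $(x^2+y^2)^{1/2}\succeq x$ for all $x,y\in\mathbb V$.*

(d) *If $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\circ y=0$.*

By (a) and (b), for any frame, $\mathcal K$ is polyhedral if and only if all $\mathbb V_{ij}$ vanish.

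We freely use the estimates $x\circ y=O(\|x\|\|y\|)$, $|\lambda_{\max}(x)|=O(\|x\|)$ and $\|c_i\|\asymp1$, as well as $\langle e,x\rangle\asymp\|x\|$ on $\mathcal K$. Their constants depend only on $\mathbb V$. Since $\mathcal K$ is self-dual and $x\preceq\lambda_{\max}(x)e$, we also have

$$\langle d,x\rangle\le\langle d,e\rangle\lambda_{\max}(x)\qquad\forall d\in\mathcal K,\ x\in\mathbb V.\tag{5}$$

The next lemma is well known. We include a proof because our inner product is not normalized.

**Lemma 2.1** *If $s\in\mathcal K$, then $s_i\ge0$ and $\|s_{ij}\|^2\le\|e\|^2s_is_j$.*

*Proof* First, $s_i\|c_i\|^2=\langle s,c_i\rangle\ge0$. If $s_{ij}\neq0$, write $s_{ij}=pw$ as in Property 2.1(b). Then $\|c_i\|^2=\langle w^2,c_i\rangle=\frac12\|w\|^2$, and likewise for $c_j$. Pairing $s$ with $a^2c_i+b^2c_j+abw\in\mathcal K$ gives $a^2s_i+b^2s_j+2abp\ge0$ for all real $a,b$. Hence $p^2\le s_is_j$. Finally, $\|w\|^2=\|c_i+c_j\|^2\le\|e\|^2$. □

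**Lemma 2.2** *Every $\psi\in\Psi_{\rm c}$ vanishes on $\mathcal K\times\mathcal K$.*

*Proof* For $x,y\in\mathcal K$, convexity and (3) give $0\le\psi(x,y)\le\frac12\psi(2x,0)+\frac12\psi(0,2y)=0$. □

Consequently, the cases in the table do not overlap. Indeed, if $\mathcal K$ is nonpolyhedral, take $x=c_i$ and $y=\frac12(c_i+c_j+w)$. Then $x^2+y^2=x+y$ has the spectral value $1-1/\sqrt2\in(0,1)$. Thus $\psi_2(x,y)>0$ and $\psi_2\notin\Psi_{\rm c}$.

Following Tao and Gowda (2005), $F$ has the *uniform Jordan $P$-property* if there is $\rho>0$ such that

$$\lambda_{\max}\big((\zeta-\zeta')\circ(F(\zeta)-F(\zeta'))\big)\ge\rho\|\zeta-\zeta'\|^2\tag{6}$$

for all $\zeta,\zeta'$. It has the *uniform $P$-property* if (6) holds whenever $L_{\zeta-\zeta'}$ and $L_{F(\zeta)-F(\zeta')}$ commute. The SCCP is *strictly feasible* if $\zeta,F(\zeta)\in\operatorname{int}\mathcal K$ for some $\zeta$.

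## 3 Bounded level sets below the critical exponent

The classical argument for the NCP applies the uniform $P$-inequality to a divergent sequence and a bounded auxiliary sequence (see Facchinei and Soares 1997). We follow this scheme, but let the auxiliary sequence grow like $\|\zeta\|^{1/\gamma}$. We first extract what is needed from a bound on the merit function.

**Lemma 3.1** *Let $\psi\in\Psi_{\rm c}$ or $\psi=\psi_2$. Consider a sequence of pairs $(x,y)$, with the index suppressed, along which $t:=\|x\|\to\infty$ while $\langle x,y\rangle$ and $\psi(x,y)$ are bounded above. Put $g:=t+\|y\|$. Then there are a constant $\kappa>0$ and a sequence of elements $s$ such that $\tilde x:=x+\kappa e$ and $\tilde y:=y+\kappa e$ satisfy*

$$0\preceq s\preceq\tilde x,\qquad\tilde y\succeq0,\qquad\langle\tilde x,\tilde y\rangle=O(g),\qquad(\tilde x-s)\circ\tilde y=O(t\sqrt g).\tag{7}$$

*If $\psi=\psi_2$, then also $s\preceq\tilde y$.*

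*Proof* For any fixed $\kappa$, expanding the inner product shows that $\langle\tilde x,\tilde y\rangle$ is bounded above by a multiple of $g$. So the third assertion follows from the first two.

If $\psi\in\Psi_{\rm c}$, then $(-x)_+$ and $(-y)_+$ are bounded. Choose $\kappa$ so that $\tilde x,\tilde y\in\mathcal K$, and take $s:=\tilde x$.

If $\psi=\psi_2$, choose $\kappa$ so that $s:=\kappa e-\phi_{\rm FB}(x,y)\succeq0$. With $z:=(x^2+y^2)^{1/2}$, Property 2.1(c) gives

$$v:=\tilde x-s=z-y\succeq0,\qquad\tilde y-s=z-x\succeq0.$$

By self-duality, $\|s\|^2\le\langle\tilde x,\tilde y\rangle=O(g)$ and $\|v\|\le\|\tilde x\|=O(t)$. The identity $(y+v)^2=x^2+y^2$ yields

$$2v\circ y=(x-v)\circ(x+v)=(s-\kappa e)\circ(x+v)=O(t\sqrt g).$$

Since $v\circ\tilde y=v\circ y+\kappa v$, the last assertion of (7) follows. □

**Proposition 3.1** *Let $\mathcal K$, $\psi$ and $\gamma$ be as in one of Cases A–D. Suppose that $F$ is continuous, has the uniform Jordan $P$-property, and satisfies $\|F(\zeta)\|=o(\|\zeta\|^\gamma)$. Then $\{\zeta\mid f_{\rm LT}(\zeta)\le\ell\}$ is bounded for every $\ell\ge0$.*

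*Proof* Suppose that a level set contains a sequence of points $x$ with $t=\|x\|\to\infty$. Apply Lemma 3.1 with $y=F(x)$. Since $1<\gamma\le2$, we have $g=o(t^\gamma)$, and in particular $g=o(t^2)$.

Write $\tilde y=\sum_ib_ic_i$ with $0\le b_1\le\dots\le b_r$. The frame may vary along the sequence. In this frame, let $a_i$ be the diagonal Peirce coefficients of $\tilde x$, and let $s_i$, $s_{ij}$ be the Peirce components of $s$. From (7) and Lemma 2.1,

$$0\le s_i\le a_i=O(t),\qquad a_ib_i=O(g),\qquad b_j\|s_{ij}\|^2=O(s_ig).\tag{8}$$

If $\psi=\psi_2$, we also have $s_i\le b_i$.

Pass to a subsequence along which each of the finitely many ratios $b_j/t$ and $\|s_{ij}\|/t^{1/\gamma}$ either is bounded or tends to infinity. Let $I$ be the set of pairs $i<j$ with $\|s_{ij}\|=O(t^{1/\gamma})$. We claim that

$$b_j\|s_{ij}\|=o(t^2)\qquad\text{for all }i<j\text{ with }(i,j)\notin I.\tag{9}$$

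Fix such a pair. If $b_j=O(t)$, then (8) gives $b_j^2\|s_{ij}\|^2=O(t^2g)=o(t^4)$, as required. So assume that $b_j/t\to\infty$.

If $j=r$, then $g=O(b_r)$, and hence $a_r=O(1)$. Lemma 2.1 then gives $\|s_{ir}\|=O(t^{1/2})$, contrary to $(i,r)\notin I$. Thus $i<j<r$, and $s_{ij}\ne0$ eventually. This is impossible in Case A, so (9) is proved in that case.

In the other cases we show that $s_i=O(t^\beta)$.

*Case B.* Here $\beta=1$, and the bound is part of (8).

*Case C.* Here $(i,j)=(1,2)$. Both $a_2$ and $a_3$ are $O(g/b_2)=o(t)$, while $a_1+a_2+a_3\asymp\langle e,\tilde x\rangle\asymp t$. Hence $a_1\asymp t$, and $s_1\le b_1=O(g/t)=O(t^{\gamma-1})$.

*Case D.* Here $s_i\le\sqrt{a_ib_i}=O(\sqrt g)=O(t^{\gamma/2})$.

Since $\|s_{ij}\|\ge t^{1/\gamma}$ eventually, (8) now gives

$$b_j\|s_{ij}\|=O\big(s_i\,g\,t^{-1/\gamma}\big)=o\big(t^{\beta+\gamma-1/\gamma}\big)=o(t^2).$$

This proves (9).

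Define

$$u:=-\kappa e+\sum_{(i,j)\in I}s_{ij},\qquad h:=x-u=(\tilde x-s)+\sum_is_ic_i+\sum_{(i,j)\notin I}s_{ij}.$$

By (4) and (7)–(9), we have $h\circ\tilde y=o(t^2)$. Moreover $u=O(t^{1/\gamma})$, so $\|h\|/t\to1$. For each $\varepsilon>0$, continuity and the growth assumption provide $C_\varepsilon$ with $\|F(u)\|\le C_\varepsilon+\varepsilon\|u\|^\gamma$. Therefore $F(u)=o(t)$, and

$$(x-u)\circ(F(x)-F(u))=h\circ\tilde y-\kappa h-h\circ F(u)=o(t^2).$$

This contradicts (6). □

## 4 Unbounded level sets at the critical exponent

The examples require a strongly monotone mapping that passes through prescribed points and has prescribed growth. We build it from skew-adjoint linear maps that are switched on at widely separated scales.

**Lemma 4.1** *Let $E$ be a Euclidean space and let $\gamma>1$. Suppose that $x^t,v^t\in E$ satisfy, as $t\to\infty$,*

$$\|x^t\|\asymp t,\qquad\langle x^t,v^t\rangle\asymp t^2,\qquad\|v^t\|=O(t^{2-1/\gamma}).$$

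*Then there are $\rho>0$, a sequence $t_k\to\infty$ and a $C^\infty$ mapping $T:E\to E$ with the following properties.*

(a) *$\langle T(u)-T(u'),u-u'\rangle\ge\rho\|u-u'\|^2$ for all $u,u'\in E$.*

(b) *$T(u)=\rho u$ near the origin, and $\|T(u)\|=O(\|u\|^\gamma)$ at infinity.*

(c) *$T(x^{t_k})=v^{t_k}$ for all $k$.*

*Proof* Fix $C^\infty$ functions $\chi,\omega:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. The function $\omega$ equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$, and $\omega'>0$ on $(1,4)$. For a skew-adjoint operator $S$ and numbers $R,\sigma>0$, consider the smooth mapping

$$B(u):=\chi\Big(\frac{\|u\|}R\Big)Su+\sigma\,\omega\Big(\frac{\|u\|}R\Big)\frac u{\|u\|}.\tag{10}$$

It vanishes for $\|u\|\le R$ and equals $Su+\sigma u/\|u\|$ for $\|u\|\ge4R$.

For $u\neq0$, the derivative of the first term has the quadratic form

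$$h\mapsto\frac{\chi'(\|u\|/R)}{R\|u\|}\,\langle u,h\rangle\langle Su,h\rangle.$$

This form vanishes outside the shell $2R\le\|u\|\le3R$. On the shell it is at least $-3\max|\chi'|\,\|S\|\|h\|^2$.

The derivative of the second term is self-adjoint, with eigenvalue $\sigma\omega'/R$ along $u$ and eigenvalue $\sigma\omega/\|u\|$ on $u^\perp$. These eigenvalues are nonnegative everywhere, and on the shell they are at least a fixed positive multiple of $\sigma/R$. Hence there is $C_0>0$, depending only on $\chi$ and $\omega$, such that

$$B\text{ is monotone whenever }\sigma\ge C_0\|S\|R.\tag{11}$$

Write $\tau:=\|x^t\|$, and choose $\rho,C>0$ such that, for large $t$,

$$3\rho\tau^2\le\langle x^t,v^t\rangle\le C\tau^2,\qquad\|v^t\|\le C\tau^{2-1/\gamma}.$$

Starting from $T_0(u):=\rho u$, we construct $T_k=T_{k-1}+B_k$ with $B_k$ of the form (10). Outside a ball, $T_{k-1}(u)=\rho u+S'u+\sigma'u/\|u\|$ for some skew-adjoint $S'$ and some $\sigma'\ge0$. Put $q:=v^t-T_{k-1}(x^t)$, and let $B_k$ have the parameters

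$$\sigma_k:=\frac{\langle q,x^t\rangle}\tau,\qquad S_ku:=\frac{\langle x^t,u\rangle q-\langle q,u\rangle x^t}{\tau^2},\qquad R_k:=\frac{\rho\,\tau^{1/\gamma}}{4CC_0}.$$

For large $t$ we have $\sigma_k=\langle x^t,v^t\rangle/\tau-\rho\tau-\sigma'$ and $T_{k-1}(x^t)=O(\tau)$. Since $\gamma>1$, we can fix $t=t_k\ge k$ so large that

$$\rho\tau\le\sigma_k\le C\tau,\qquad\|q\|\le2C\tau^{2-1/\gamma},\qquad4R_k\le\tau,$$

and, if $k>1$, also $R_k\ge\|x^{t_{k-1}}\|$. Then $\|S_k\|\le4C\tau^{1-1/\gamma}$, so $B_k$ is monotone by (11). Furthermore, $B_k(x^{t_k})=S_kx^{t_k}+\sigma_kx^{t_k}/\tau=q$. Thus $T_k(x^{t_k})=v^{t_k}$.

These choices give $R_k\ge4R_{k-1}$. The sum $T:=T_0+\sum_kB_k$ is therefore locally finite. It is smooth, satisfies (a), and equals $T_0$ near the origin. For $j>k$, the term $B_j$ vanishes at $x^{t_k}$, which gives (c).

Finally, there is $C_1$ independent of $k$ such that

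$$\|B_k(u)\|\le\Big(\|S_k\|+\frac{\sigma_k}{R_k}\Big)\|u\|\le C_1R_k^{\gamma-1}\|u\|.$$

Only indices with $R_k\le\|u\|$ contribute to $T(u)$. Since the radii increase at least geometrically, summation gives $\|T(u)\|=O(\|u\|^\gamma)$. □

Unlike the convex penalties, $\psi_2$ need not vanish on $\mathcal K\times\mathcal K$. The following criterion supplies enough of its zeros.

**Lemma 4.2** *Let $w\in\mathbb V_{12}$ satisfy $w^2=c_1+c_2$. Let $x=a_1c_1+a_2c_2+pw$ and $y=b_1c_1+b_2c_2$ have positive coefficients with*

$$p^2\le a_ib_i\quad(i=1,2),\qquad16p^2\le\min\{a_1,b_1\}\min\{a_2,b_2\}.$$

*Then $\phi_{\rm FB}(x,y)\preceq0$.*

*Proof* By Property 2.1(b), we can write $z:=(x^2+y^2)^{1/2}=z_1c_1+z_2c_2+qw$, where

$$z_i^2+q^2=a_i^2+b_i^2+p^2,\qquad(z_1+z_2)q=(a_1+a_2)p.$$

Since $z\succeq x$, we have $z_i\ge a_i$, and hence $0\le q\le p$. Also

$$(a_i+b_i)^2-z_i^2=2a_ib_i-p^2+q^2\ge a_ib_i.$$

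It follows that $z_i\le a_i+b_i$ and

$$s_i:=a_i+b_i-z_i\ge\frac{a_ib_i}{2(a_i+b_i)}\ge\frac14\min\{a_i,b_i\}.$$

Thus $(p-q)^2\le p^2\le s_1s_2$. This shows that $x+y-z=s_1c_1+s_2c_2+(p-q)w$ lies in $\mathcal K$. □

Now fix a Jordan frame. In Cases B–D, number it so that $\mathbb V_{12}\ne\{0\}$, and choose $w\in\mathbb V_{12}$ with $w^2=c_1+c_2$. Let

$$\mathbb V=E\oplus W\oplus\mathbb Rc_r$$

be the decomposition into the eigenspaces of $L_{c_r}$ for the eigenvalues $0$, $\frac12$ and $1$. Define

$$d:=e-c_r\quad\text{in Case A},\qquad d:=e-c_r+\tfrac12w\quad\text{in Cases B–D}.$$

In Cases B–D, $d$ has the spectral values $\frac32,\frac12,1,\dots,1,0$ in the frame $\frac12(c_1+c_2\pm w),c_3,\dots,c_r$. Hence $d\in\mathcal K$ in every case. By (4), the operator $L_d$ annihilates $c_r$, preserves $E$ and $W$, and has eigenvalues at least $\frac14$ on $E\oplus W$. We write $L_d^{-1}$ for the inverse of its restriction to $E$.

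**Lemma 4.3** *In each of Cases A–D there are $x^t,y^t\in E\cap\mathcal K$, defined for large $t$, such that*

$$\|x^t\|\asymp t,\qquad\|y^t\|=O(t^{2-1/\gamma}),\qquad\langle x^t,L_dy^t\rangle\asymp t^2,\qquad\langle x^t,y^t\rangle=O(t^\gamma).\tag{12}$$

*In Cases A, C and D they also satisfy $\phi_{\rm FB}(x^t,y^t)\preceq0$.*

*Proof* In Case A, take $x^t=y^t=tc_1$. In the other cases, take

$$x^t:=a_1c_1+a_2c_2+pw+a_3c_3,\qquad y^t:=b_1c_1+b_2c_2,$$

where

$$p:=t^{1/\gamma},\qquad b_2:=t^{2-1/\gamma},\qquad a_2:=16p^2t^{-\beta}=16t^{\gamma+1/\gamma-2},$$

$$(a_1,b_1,a_3):=\begin{cases}(t,\,0,\,0)&\text{in Case B},\\(t,\,t^\beta,\,0)&\text{in Case C},\\(t^\beta,\,t^\beta,\,t)&\text{in Case D}.\end{cases}$$

Both points lie in $E$, because $r\ge3$, and $a_3\ne0$ only when $r\ge4$. They lie in $\mathcal K$ because $a_1a_2\ge16p^2$. The first two estimates in (12) follow from $1<\gamma<2$ and $\beta\le1$.

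We have $a_2b_2=16t^\gamma$. The product $a_1b_1$ equals $0$ in Case B and $t^\gamma$ in Cases C and D. This gives the last estimate in (12). By (4) and $b_2p=t^2$,

$$\langle x^t,L_dy^t\rangle=\langle d,x^t\circ y^t\rangle=\langle x^t,y^t\rangle+\tfrac14(b_1+b_2)p\,\|w\|^2\asymp t^2.$$

In Cases C and D, we have $p^2\le t^\gamma\le a_ib_i$ for $i=1,2$, because $\gamma^2>2$. Moreover $\min\{a_1,b_1\}=t^\beta$, and $\min\{a_2,b_2\}=a_2$ for large $t$. So Lemma 4.2 applies to $x^t-a_3c_3$ and $y^t$. Adding $a_3c_3$ to the first argument leaves $\phi_{\rm FB}$ unchanged, since $a_3\ge0$ and $c_3$ annihilates $c_1$, $c_2$ and $w$. □

**Proposition 4.1** *Let $\mathcal K$, $\psi$ and $\gamma$ be as in one of Cases A–D, and let $\theta\ge\gamma$. There is a $C^\infty$ mapping $F:\mathbb V\to\mathbb V$ with $\|F(\zeta)\|=O(\|\zeta\|^\theta)$ and the following properties.*

(a) *$F$ has the uniform Jordan $P$-property.*

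(b) *The SCCP is strictly feasible, and its only solution is $0$.*

(c) *There is a sequence with $\|\zeta^k\|\to\infty$ along which $f_{\rm LT}$ is bounded. If $\theta>\gamma$, then $f_{\rm LT}(\zeta^k)\to0$.*

*Proof* Take $x^t,y^t$ from Lemma 4.3, and apply Lemma 4.1 with $v^t:=L_dy^t$. Let $\eta:\mathbb R\to\mathbb R_+$ be smooth and nondecreasing, with $\eta(s)=0$ for $s\le1$ and $\eta(s)=s^\theta$ for $s\ge2$. For $x\in E$, $x'\in W$ and $\xi\in\mathbb R$, define

$$F(x+x'+\xi c_r):=L_d^{-1}T(x)+x'+\big[\xi+\eta(\xi+\langle e,x\rangle)\big]c_r.$$

This mapping is smooth and has the required growth.

(a) Write the difference of two arguments as $h=h_E+h_W+\delta c_r$. The difference of their images has the form $\Delta=\Delta_E+h_W+\delta'c_r$. Put $\lambda:=\lambda_{\max}(h\circ\Delta)$. By (5) and Lemma 4.1(a),

$$\langle d,e\rangle\lambda\ge\langle h,L_d\Delta\rangle\ge\rho\|h_E\|^2+\tfrac14\|h_W\|^2.\tag{13}$$

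If $|\delta|\le\|e\|\|h_E\|$, the right-hand side is at least a fixed positive multiple of $\|h\|^2$.

Otherwise $\delta+\langle e,h_E\rangle$ has the sign of $\delta$. As $\eta$ is nondecreasing, $\delta\delta'\ge\delta^2$. Applying (5) with $c_r$ gives

$$\langle c_r,e\rangle\lambda\ge\langle h,L_{c_r}\Delta\rangle=\tfrac12\|h_W\|^2+\delta\delta'\|c_r\|^2\ge\delta^2\|c_r\|^2.$$

Adding this to (13) again bounds $\lambda$ below by a fixed positive multiple of $\|h\|^2$.

(b) Since $F(0)=0$, the origin is a solution. Any solution satisfies $\zeta\circ F(\zeta)=0$, so (6) with $\zeta'=0$ forces $\zeta=0$. Next, $L_d(e-c_r)=d$. For small $\varepsilon>0$ we therefore have

$$F\big(\varepsilon(d+c_r)\big)=\varepsilon\big(\rho(e-c_r)+c_r\big).$$

Both the argument and the value lie in $\operatorname{int}\mathcal K$.

(c) For a constant $D>0$, put $\delta_k:=Dt_k^{\gamma-\theta}$ and $\zeta^k:=x^{t_k}-\delta_kc_r$. Then $\|\zeta^k\|\to\infty$, and

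$$F(\zeta^k)=y^{t_k}+\mu_kc_r,\qquad\mu_k:=\eta\big(\langle e,x^{t_k}\rangle-\delta_k\big)-\delta_k.$$

Since $\langle e,x^t\rangle\asymp t$, there is $m>0$, independent of $D$, such that $\mu_k\ge mt_k^\theta$ for all large $k$. For those $k$,

$$\langle\zeta^k,F(\zeta^k)\rangle\le\langle x^{t_k},y^{t_k}\rangle-Dm\|c_r\|^2t_k^\gamma.$$

By (12), we can fix $D$ so that this is negative for all large $k$. Then the $\psi_0$-term in (2) vanishes, and only the penalty remains.

If $\psi\in\Psi_{\rm c}$, then convexity and Lemma 2.2 give

$$f_{\rm LT}(\zeta^k)\le\tfrac12\psi\big(2x^{t_k},2F(\zeta^k)\big)+\tfrac12\psi(-2\delta_kc_r,0)=\tfrac12\psi(-2\delta_kc_r,0).$$

Here $\psi$ is continuous, being finite and convex, and $\psi(0,0)=0$.

If $\psi=\psi_2$, then, since $c_r$ annihilates the subalgebra $E$,

$$\phi_{\rm FB}(\zeta^k,F(\zeta^k))=\phi_{\rm FB}(x^{t_k},y^{t_k})+\Big(\sqrt{\delta_k^2+\mu_k^2}+\delta_k-\mu_k\Big)c_r\preceq2\delta_kc_r.$$

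As $\|v_+\|$ is the distance from $v$ to $-\mathcal K$, we obtain $f_{\rm LT}(\zeta^k)\le2\delta_k^2\|c_r\|^2$.

For both kinds of penalty the assertion follows, because $\delta_k$ is bounded and tends to zero when $\theta>\gamma$. □

For $\theta>\gamma$, every level set of positive height is unbounded in these examples. A small value of $f_{\rm LT}$ then gives no bound on the distance to the unique solution.

## 5 The second class and the uniform P-property

For $\widehat{f_{\rm LT}}$, the uniform Jordan $P$-property suffices without any growth condition. The argument is standard (compare Liu et al. 2006; Chen 2007). Taking $\zeta'=0$ in (6) gives

$$\lambda_{\max}(\zeta\circ F(\zeta))\ge\rho\|\zeta\|^2-O(\|\zeta\|),$$

so $\|(\zeta\circ F(\zeta))_+\|\to\infty$ as $\|\zeta\|\to\infty$. We now show that the hypothesis cannot be weakened to the next property in the chain of Sect. 1.

**Proposition 5.1** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$. There is a globally Lipschitz $C^\infty$ mapping $F$ with the uniform $P$-property for which the solution set of* (1) *is unbounded. Consequently, no merit function for this problem has a bounded level set of nonnegative height.*

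*Proof* The function $\tau(a):=a-\sqrt{a^2+1}$ is smooth, negative, strictly increasing and Lipschitz. Let $\nu$ be a smooth Lipschitz function on $\mathbb R^2$ with $\nu(a,b)=\sqrt{a^2+b^2}$ whenever $a^2+b^2\ge1$. For $\zeta=(\xi,a,b,v)\in\mathbb R^3\times\mathbb R^{n-3}$, define

$$F(\zeta):=\Big(\xi-\nu(a,b)+\sqrt{b^2+\tau(a)^2},\ -b,\ \tau(a),\ v\Big).$$

This mapping is Lipschitz, and it is smooth because $\tau$ never vanishes.

Put $h=\zeta-\zeta'$ and $\Delta=F(\zeta)-F(\zeta')$. In the algebra of $\mathcal K^n$, the operators $L_h$ and $L_\Delta$ commute exactly when the vectors formed by the last $n-1$ coordinates of $h$ and $\Delta$ are linearly dependent. In that event the minor from the second and third coordinates vanishes:

$$(a-a')(\tau(a)-\tau(a'))+(b-b')^2=0.$$

Hence $a=a'$ and $b=b'$, so $\Delta=h$. It follows that $\lambda_{\max}(h\circ\Delta)=\lambda_{\max}(h^2)\ge\|h\|^2$, which proves the uniform $P$-property.

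For $a\ge1$, let $b:=\sqrt{-a\tau(a)}$, $\xi:=\sqrt{a^2+b^2}$ and $\zeta:=(\xi,a,b,0)$. Since $\tau(a)=-b^2/a$,

$$F(\zeta)=\frac ba\,(\xi,-a,-b,0).$$

The vectors $\zeta$ and $F(\zeta)$ lie in $\mathcal K^n$ and are orthogonal. Thus $\zeta$ solves (1) for every $a\ge1$. □

## 6 Final remarks

The two classes of Chen (2006) behave differently under the uniform Jordan $P$-property. The second always has bounded level sets. For the first, with the penalties considered here, this is guaranteed by growth $o(\|\zeta\|^\gamma)$ and not by growth $O(\|\zeta\|^\gamma)$.

The golden ratio can be read off the construction. In Case B there are feasible points of norm about $t$ whose gap $\langle\zeta,F(\zeta)\rangle$ is only of order $t^{1+1/\gamma}$. A bounded violation of $\zeta\in\mathcal K$ can cancel a gap of order $t^\gamma$. The two orders agree when $\gamma^2=\gamma+1$.

The table also shows that this question cannot be reduced to a single second-order cone. The threshold is $2$ on $\mathcal K^n$, $n\ge3$, and it drops as soon as one more factor is added. On such products, the nonconvex penalty $\psi_2$ has a strictly larger threshold than every penalty in $\Psi_{\rm c}$.

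Chen (2006) allows a second mapping $G(\zeta)$ in place of $\zeta$. Our examples are instances of that more general problem, but Proposition 3.1 is proved only for $G(\zeta)=\zeta$. We have not determined the thresholds when both mappings grow superlinearly.
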